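# A CUBE-ROOT LAW FOR BIO-ASSAY WITH UNKNOWN SCALE AND UNDETERMINED SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A subject given the dose $x$ responds with probability $F[\beta(x-\theta)]$, where $F$ is a known distribution function. Doses are chosen one at a time, and $\theta$ is to be estimated. Hodges and Lehmann [1, section 5] treat this problem for known $\beta$ by the Robbins-Monro process [2] with harmonic coefficients. They aim the process at the response level $\alpha$ at which

$$i(z)=\frac{F'(z)^2}{F(z)[1-F(z)]}$$

is greatest. We choose the origin and unit of $z$ so that this maximum is $i(0)=1$. Then $\theta$ is the dose with response probability $\alpha$, and their asymptotic variance is $1/n\beta^2$. They also advise against the larger coefficients $1/n^{1-\epsilon}$ of Chung [3].

It has since been found that ignorance of the slope costs nothing to first order. One may estimate it along the way [4], [5], [6], average the doses [7], fit a line to the data [8], [9], or sample in two stages [10]. First-order lower bounds for binary responses are given in [10], [11]. To distinguish among these methods we use deficiency [12]. Let $R_n$ be the expectation of $\beta^2(\hat\theta_n-\theta)^2$, averaged over $(\theta,\beta)$ with an arbitrary smooth weight of compact support. The number of observations lost is

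$$d_n=n-1/R_n. \tag{1.1}$$

One attraction of the Robbins-Monro process is that the sample size need not be settled in advance. We ask how many observations must be lost when $\beta$ is unknown and a single procedure has to serve for a whole range of (nonrandom) sample sizes. The answer depends on

$$\kappa=\lim_{z\to0}\frac{1/i(z)-1}{z^2},\qquad \kappa_0=\inf_{z\ne0}\frac{1/i(z)-1}{z^2}. \tag{1.2}$$

We assume that $F$ is smooth with regular tails, that $\kappa_0>0$, and that $\beta$ lies between known positive bounds. The results are as follows.

(i) If the estimate is always the next dose, as in [1], and is efficient to first order, then $d_n\ge(1-o(1))\,n/\log n$.

(ii) If $\kappa_0\ge\kappa/2$, every procedure has $\limsup d_n/n^{1/3}\ge(9\kappa/4)^{2/3}$. The bound is attained by a Robbins-Monro process with Chung's exponent $\epsilon=1/3$, followed by a simple corrected average. The order $n^{1/3}$ is exact even without the condition on $\kappa_0$.

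(iii) If $\kappa_0=\kappa$, we find all continuous curves $\delta$ for which one can have $d_n\le N^{1/3}[\delta(n/N)+o(1)]$ throughout $aN\le n\le N$, where $0\le a<1$. They are those for which

$$\kappa S+\frac1{4SS'}\le\delta \tag{1.3}$$

holds almost everywhere for some nondecreasing $S\ge0$. Each can be approached by Robbins-Monro processes, which in this sense form a complete class among all sequential procedures. In particular the least possible maximum of $d_n$ over the range is asymptotic to $[3\kappa^2(1-a)N/2]^{1/3}$.

The condition in (iii) holds for the logistic and normal curves. That in (ii) holds also for the dilution curve of [1].

The two terms of (1.3) have a simple meaning. Doses away from $\theta$ lose information, in proportion to their accumulated squared distance $S$. An excess of responses over nonresponses must be converted into a correction of the dose by means of the slope, whose estimate has variance proportional to $1/S$. The mean square of that excess can be held down to $1/4S'$, but no further.

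For comparison, the bound of Gadat and Panloup [13] for averaged processes has a second term $O(n^{-5/4})$, which corresponds to a loss $O(n^{3/4})$. Their setting is not parametric. Penalties for an unknown horizon have been proved for particular gradient methods [14], [15]. The lower bounds here apply to all designs and all estimates.

## 2. Two formulas for the deficiency

Let $Y_k$, equal to 0 or 1, be the response to the dose $x_k$. Let $\mathcal F_k$ be generated by $Y_1,\dots,Y_k$ and any auxiliary randomization. A *procedure* consists of $\mathcal F_{k-1}$-measurable doses $x_k$ and $\mathcal F_n$-measurable estimates $\hat\theta_n$. Put

$$\varepsilon_k=\frac{Y_k-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad m=\frac{F-\alpha}{\sqrt{\alpha(1-\alpha)}},\qquad V=\frac{F(1-F)}{\alpha(1-\alpha)},\qquad w=\frac{m'}V,$$

so that $i=wm'=w^2V$. We assume throughout:

(I) $F$ is infinitely differentiable, $F'>0$, $F(0)=\alpha$ and $i(0)=1$;

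(II) $\kappa_0>0$;

(III) $(1+z^4)\,w'(z)^2V(z)$ is bounded;

(IV) the weight is a probability measure $p\,d\theta\,d\beta/\beta$ with $p=\rho^2$, where $\rho$ is twice continuously differentiable and has compact support in a known strip $0<\beta_0\le\beta\le\beta_1$.

Unless otherwise stated, $E$ includes the average over this weight. The letters $C$ and $C'$ denote positive constants whose values may change.

With $b=(1-2\alpha)/[4\sqrt{\alpha(1-\alpha)}\,]$ we have $\varepsilon_k^2=1+4b\varepsilon_k$ and $V=1+4bm-m^2$. Since $m'(0)=1$ and $i'(0)=0$, it follows that $m''(0)=2b$ and $w'(0)=-2b$. Hence for all $z$

$$|m-z-bz^2|+|1-i-\kappa z^2|\le C|z|^3,\qquad (w-1+2bz)^2V\le Cz^4. \tag{2.1}$$

By (II), $1-i$ lies between two positive multiples of $\min(z^2,1)$. Each term on the left below is bounded and is $O(z^2)$ at the origin, so

$$z^2i+m^2+|zi-m|+(w-1)^2V+(z^2+z^4)w'^2V\le C(1-i). \tag{2.2}$$

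Write $z_k=\beta(x_k-\theta)$, $e_n=\beta(\hat\theta_n-\theta)$ and $\xi_k=\varepsilon_k-m(z_k)$. Given the parameters, the $\xi_k$ are bounded martingale differences with conditional variances $V(z_k)$. With sums over $k\le n$, let

$$D_n=\sum\varepsilon_k,\qquad M_n=\sum\xi_k,\qquad H_n=\sum z_k^2\,i(z_k),$$

$$B_n=\sum[z_ki(z_k)-m(z_k)],\qquad q_n=E\sum[1-i(z_k)],\qquad \Lambda_n=\Lambda_0+\sum w(z_k)\xi_k.$$

Here $\Lambda_0=-\beta^{-1}\partial\log p/\partial\theta$, and we put $I=E\Lambda_0^2<\infty$. Then

$$E\Lambda_n^2=n-q_n+I,\qquad EH_n+E|B_n|+E(\Lambda_n-M_n)^2\le C(1+q_n). \tag{2.3}$$

Finally let $u_k=E(\varepsilon_k\mid\mathcal F_{k-1})=E[m(z_k)\mid\mathcal F_{k-1}]$.

**Lemma 1.** *For every procedure, $E(\Lambda_n\mid\mathcal F_n)=0$ and $d_n\ge q_n-I$. If $R_n$ is finite,*

$$n^2R_n-n=q_n-I+E(ne_n+\Lambda_n)^2. \tag{2.4}$$

**Lemma 2.** *If $s$ is $\mathcal F_n$-measurable and $|s|\le T$, where $T\ge1$, then*

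$$d_n\ge q_n-2E[s(D_n+B_n)]-E(s^2H_n)-CT^2(1+\sqrt{q_n}), \tag{2.5}$$

*with $C$ depending only on $F$ and the weight.*

Lemma 2 is a van Trees inequality [16] in which the direction of differentiation is chosen after the data are seen. Data-dependent weights in such inequalities appear in [17].

*Proof of both lemmas.* Given $\mathcal F_n$, the parameters have density proportional to $pe^\ell$, where $\ell$ is the log likelihood. Let

$$\partial=-\frac1\beta\frac{\partial}{\partial\theta}+s\beta\frac{\partial}{\partial\beta},\qquad G=\partial(\ell+\log p).$$

Then $\partial z_k=1+sz_k$ and $\partial e_n=1+se_n$. Also $\int\partial f\,d\theta\,d\beta/\beta=0$ for every continuously differentiable $f$ of compact support. Taking for $f$ the functions $pe^\ell$, $e_npe^\ell$ and $\partial(pe^\ell)$, we get

$$E(G\mid\mathcal F_n)=0,\qquad E[e_n(G+s)\mid\mathcal F_n]=-1,\qquad E(G^2+\partial G\mid\mathcal F_n)=0. \tag{2.6}$$

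The zeros of $p$ do no harm. The gradient of $\rho$ vanishes almost everywhere on $\{\rho=0\}$. Elsewhere $(\partial\log p)^2+|\partial^2\log p|\le CT^2/p$, and $E(1/p)$ is finite.

For $s=0$ we have $G=\Lambda_n$ and $E(e_n\Lambda_n)=-1$ when $R_n$ is finite. Lemma 1 follows from (2.3), by the Schwarz inequality and by expanding the square.

For general $s$, (2.6) gives $1/R_n\le E(G+s)^2\le-E\,\partial^2\ell+CT^2$. Direct differentiation shows that

$$\partial\ell=\sum w(z_k)\xi_k(1+sz_k),\qquad -\partial^2\ell=\sum[i(z_k)-w'(z_k)\xi_k](1+sz_k)^2-s\,\partial\ell.$$

Here $E(s\,\partial\ell)=-E(s\,\partial\log p)=O(T^2)$. The sum $\sum w'(z_k)\xi_k$ has mean zero. By (2.2), the sums $\sum z_k^jw'(z_k)\xi_k$, $j=1,2$, have second moments at most $Cq_n$. What remains is

$$E\sum i(z_k)(1+sz_k)^2=n-q_n+2E[s(D_n+B_n-M_n)]+E(s^2H_n).$$

Since $E(sM_n)=E[s(M_n-\Lambda_n)]$, the bound (2.3) completes the proof. ∎

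## 3. Estimates which are also doses

In the original process, and in adaptive versions such as [5], [6], the current estimate serves as the next dose. This is expensive, however the slope is estimated.

**Theorem 1.** *If $\hat\theta_n=x_{n+1}$ for all $n$ and $nR_n\to1$, then $\liminf d_n(\log n)/n\ge1$.*

*Proof.* Here $e_n=z_{n+1}$, so $q_n=O(\log n)$. By (2.4),

$$E(z_{n+1}+\Lambda_n/n)^2=o(1/n), \tag{3.1}$$

and by (2.3) the same holds with $M_n$ in place of $\Lambda_n$. Since $E(\Lambda_n\mid\mathcal F_n)=0$ and $|m(z)-z|\le Cz^2$, we obtain $E|u_{n+1}|=o(n^{-1/2})$. The differences $\varepsilon_k-u_k$ are bounded and have conditional variances $1+4bu_k-u_k^2$. The martingale central limit theorem therefore shows that $D_n/\sqrt n$ tends in law to $N(0,1)$.

By (3.1) again, $H_n$ is at most $\sum_{k\le n}M_k^2/k^2$ plus a term of mean absolute value $o(\log n)$. With $r_j=\sum_{k=j}^nk^{-2}\le j^{-1}+j^{-2}$,

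$$\sum_{k\le n}\frac{M_k^2}{k^2}=\sum_{j\le n}r_jV(z_j)+\sum_{j\le n}r_j[\xi_j^2-V(z_j)+2M_{j-1}\xi_j].$$

The last sum has mean zero and variance $O(\log n)$, and $E|V(z_j)-1|=O(j^{-1/2})$. Thus $E(H_n-\log n)^+=o(\log n)$.

Let $\varphi(y)$ be $y$ truncated at $\pm A$. In lemma 2 take $s=-\sqrt n\,\varphi(D_n/\sqrt n)/\log n$. This gives

$$d_n\ge\frac n{\log n}\left[E\varphi^2(D_n/\sqrt n)-o(1)\right].$$

Let $n$ and then $A$ tend to infinity. ∎

## 4. Chung's coefficients with a corrected average

We now separate the estimate from the dose. Let $\chi$ be positive and twice continuously differentiable on $[0,1]$. For $k,n\le N$ put

$$\mu_k=k^{-2/3}\chi(k/N),\qquad S_n=\tfrac12\sum_{k\le n}\mu_k.$$

When $\chi$ is constant, $N$ plays no part. Starting from any fixed $x_1$, define

$$x_{k+1}=x_k-a_k(\varepsilon_k-\tfrac12b\mu_k),\qquad a_k=c_k\mu_k, \tag{4.1}$$

$$\hat\sigma_n=\frac{2\sum(x_k-\bar x_n)^2}{\sum a_k},\qquad \hat\theta_n=\bar x_n-\hat\sigma_n\bar\varepsilon_n+\tfrac12b\,\bar a_n. \tag{4.2}$$

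Bars denote averages over $k\le n$. The terms in $b$ vanish when $\alpha=1/2$. The statistic $\hat\sigma_n$ estimates $1/\beta$ from the spread of the doses, an idea which goes back to Dixon and Mood [18]. A vanishing shift of the target level was used for binary data by Joseph [19].

We consider two choices of $c_k$.

(a) The *fixed* process has $c_k=c>0$. We then write $g=c\beta$.

(b) The *self-tuned* process has $c_1=1/\beta_0$. For $2^j\le k<2^{j+1}$, $j\ge1$, its $c_k$ is the point of $[1/\beta_1,1/\beta_0]$ nearest to $\hat\sigma_{2^j-1}$. We then write $g=1$.

**Theorem 2.** *For either process, as $n\to\infty$, uniformly in $N\ge n$,*

$$d_n=E\left[\kappa gS_n+\frac1{2g^2\mu_nS_n}+\frac{b^2(1-g)^2S_n}{g}\right]+o(n^{1/3}). \tag{4.3}$$

*Proof.* Until the last step we hold the parameters fixed. All bounds are uniform in $N$ and over the support of the weight. Write $X_n=O^*(r_n)$ if each $L^j$ norm of $X_n/r_n$, $j<\infty$, is bounded by a constant times a power of $\log(n+1)$. Such bounds may be multiplied. By Burkholder's moment inequality [20], a sum of martingale differences of orders $O^*(r_k)$ is $O^*[(\sum r_k^2)^{1/2}]$.

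Put $\lambda_k=\beta a_k$ and $\tilde\varepsilon_k=\varepsilon_k-b\mu_k/2$. Then $z_{k+1}=z_k-\lambda_k\tilde\varepsilon_k$, and $k^{2/3}\lambda_k$ lies between positive constants.

*The size of the doses.* Let $n$ be large and $y=n^{-1/3}\log n$. Suppose $z_{n+1}>2y$, and let $j\le n$ be the last index with $z_j\le y$, taking $j=0$ if there is none. Then $m(z_k)\ge y/2$ for $j<k\le n$, and

$$-\sum_{j<k\le n}\lambda_k\xi_k=z_{n+1}-z_{j+1}+\sum_{j<k\le n}\lambda_k[m(z_k)-\tfrac12b\mu_k].$$

If $j\ge n/2$, then $z_{j+1}\le y+Cn^{-2/3}$, so $j<n$. The right side is at least $y(1+v)/C$, where $v=(n-j)n^{-2/3}$, and the squared bounds on the terms at the left add up to at most $Cvn^{-2/3}$. If $j<n/2$, the right side is at least $(\log n)/C-C$, and the squared bounds add up to at most $C$. In both cases Azuma's inequality gives probability at most $\exp(-\log^2n/C')$ for the given $j$. Negative values are treated alike, and $|z_{n+1}|\le Cn^{1/3}$ always. Hence

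$$z_k=O^*(k^{-1/3}),\qquad \tilde\varepsilon_k=z_k+\xi_k+O^*(k^{-2/3}),\qquad \sum_{k\le n}|z_k|^3=O^*(1). \tag{4.4}$$

*The estimate of scale.* The difference $1/\lambda_k-1/\lambda_{k-1}$ is $O(k^{-1/3})$, except at powers of 2, where it is $O(k^{2/3})$. Summing $\tilde\varepsilon_k=(z_k-z_{k+1})/\lambda_k$ by parts, and then using (4.4), we find

$$\tilde D_n=\sum_{k\le n}\tilde\varepsilon_k=O^*(n^{1/3}),\qquad \sum_{k\le n}z_k=O^*(n^{1/2}). \tag{4.5}$$

Let $A_n=\frac12\sum\lambda_k$ and $L_n=\sum z_k\xi_k=O^*(n^{1/6})$. We have

$$z_k\tilde\varepsilon_k=\tfrac12\lambda_k\tilde\varepsilon_k^{\,2}+\frac{z_k^2-z_{k+1}^2}{2\lambda_k}.$$

Summation by parts shows that the last terms add up to $O^*(1)$. Also $\tilde\varepsilon_k^{\,2}=1+4b\tilde\varepsilon_k+O(\mu_k)$ and $\sum\lambda_k\tilde\varepsilon_k=z_1-z_{n+1}$. Therefore $\sum z_k\tilde\varepsilon_k=A_n+O^*(1)$, and by (4.4)

$$\sum z_k^2=A_n-L_n+O^*(1). \tag{4.6}$$

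Now $\beta\hat\sigma_n=\sum(z_k-\bar z_n)^2/A_n$, and $n\bar z_n^2=O^*(1)$ by (4.5). Thus

$$\omega_n=1-\beta\hat\sigma_n=\frac{L_n+O^*(1)}{A_n}=O^*(n^{-1/6}). \tag{4.7}$$

Put $\nu_k=g\mu_k$. For both processes it follows that $\lambda_k/\nu_k=1+O^*(k^{-1/6})$ and $A_n=gS_n+O^*(n^{1/6})$.

*The excess of responses.* The ratio $\lambda_k/\nu_k$ is constant between successive powers of 2. Applying (4.5) to each such stretch gives

$$\tilde D_n=\sum_{k\le n}\frac{z_k-z_{k+1}}{\nu_k}+O^*(n^{1/6})=-\frac{z_{n+1}}{\nu_n}+O^*(n^{1/6}).$$

For the second equality we sum by parts twice. We use the bound on $\sum z_k$ in (4.5), and the fact that the first and second differences of $1/\nu_k$ are $O(k^{-1/3})$ and $O(k^{-4/3})$.

Next we compare the process with the linear model of [1, section 4]:

$$z_{k+1}=(1-\nu_k)z_k-\nu_k\xi_k-(\lambda_k-\nu_k)(z_k+\xi_k)+O^*(k^{-4/3}).$$

Iterate this over $n'<k\le n$, where $n'=n-\lceil n^{5/6}\rceil$, and let $\Pi_k=\prod_{k<j\le n}(1-\nu_j)$. On this range $\nu_k/\nu_n\to1$ uniformly. Hence $\sum\Pi_k=O(n^{2/3})$, $\sum\Pi_k^2\sim1/2\nu_n$, and $\Pi_{n'}\le\exp(-n^{1/6}/C)$. The initial value and the last two terms of the recursion contribute $O^*(n^{-1/2})$ to $z_{n+1}$. Consequently

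$$\tilde D_n=X_n+O^*(n^{1/6}),\qquad X_n=\nu_n^{-1}\sum_{n'<k\le n}\nu_k\Pi_k\xi_k. \tag{4.8}$$

Given the first $n'$ responses, $X_n$ has mean zero and variance $[1+o(1)+O^*(n^{-1/3})]/2\nu_n$, with the $o(1)$ nonrandom.

*The risk.* By (2.1) and (4.6), $\sum z_k=D_n-M_n-b(A_n-L_n)+O^*(1)$. So

$$ne_n=\sum z_k-\beta\hat\sigma_nD_n+bA_n=\omega_nD_n-M_n+bL_n+O^*(1).$$

By (2.1) and (4.4), $\Lambda_n-\Lambda_0-M_n+2bL_n$ has bounded second moment. Apart from this term and $\Lambda_0$, the quantity $ne_n+\Lambda_n$ therefore equals

$$\omega_n(D_n-bA_n)+O^*(1)=\frac{L_{n'}}{gS_n}\,[X_n+b(1-g)S_n]+O^*(n^{1/12}). \tag{4.9}$$

Here we used (4.7), (4.8), $D_n=\tilde D_n+bS_n$ and $L_n-L_{n'}=O^*(n^{1/12})$.

By (4.4) and (4.6), $EL_{n'}^2\sim gS_n$. Conditioning on the first $n'$ responses, we see that the second moment of (4.9) is the sum of the last two terms in the bracket of (4.3), up to $o(n^{1/3})$. By (2.1) and (4.6), the mean of $\sum[1-i(z_k)]$ is $\kappa gS_n+o(n^{1/3})$.

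Now average over the weight. By (2.4), $n^2R_n-n$ equals the right side of (4.3). So does $d_n=(n^2R_n-n)/(nR_n)$. ∎

## 5. A lower bound for all procedures

Let $0\le a<1$. Call a continuous function $\delta$ on $[a,1]$ *attainable* if for each $N$ there is a procedure such that, as $N\to\infty$,

$$d_n\le N^{1/3}[\delta(n/N)+o(1)]\quad\text{uniformly for } aN\le n\le N,\ n\ge1.$$

The procedures may depend on the weight.

**Theorem 3.** *If $\delta$ is attainable, there are nonnegative nondecreasing functions $S$ and $\tilde S$ such that, almost everywhere on $[a,1]$,*

$$\kappa S+\kappa_0\tilde S+\frac1{4(S+\tilde S)S'}\le\delta. \tag{5.1}$$

We read $1/0$ as $\infty$. The proof uses Burkholder's weak inequality [20, theorem 3.1]: if $X_k$ is a martingale or a nonnegative submartingale with $E|X_k|\le C$ for all $k$, then

$$P\Big\{\sum(X_{k+1}-X_k)^2>y^2\Big\}\le3C/y. \tag{5.2}$$

*Proof.* By lemma 1, $q_N\le CN^{1/3}$. Call the $k$th dose *near* if $|z_k|\le N^{-1/6}$, and *far* otherwise. Split $N^{-1/3}EH_{\lfloor tN\rfloor}$ into the contributions of near and of far doses. Both are bounded nondecreasing functions of $t\in[0,1]$. By Helly's theorem we may pass to a subsequence along which they converge everywhere, to $S(t)$ and $\tilde S(t)$ respectively. By (1.2),

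$$N^{-1/3}q_n\ge\kappa S(t)+\kappa_0\tilde S(t)-o(1)\qquad\text{for } n\ge tN. \tag{5.3}$$

*Reduction to a controlled walk.* Split $E[z_ki(z_k)\mid\mathcal F_{k-1}]$ into $v_k+\tilde v_k$, the contributions of the events that the dose is near and that it is far. Jensen's inequality and $i\le1$ show that $Ev_k^2$ is at most the near part of $E[z_k^2i(z_k)]$. For a far dose, $|z|i\le N^{1/6}z^2i$. With (2.2) this gives

$$\sum_{k\le N}E(u_k^2+v_k^2)\le CN^{1/3},\qquad \sum_{k\le N}E|\tilde v_k|\le CN^{1/2}. \tag{5.4}$$

Put

$$W_n=N^{-1/3}\sum_{k\le n}(\varepsilon_k-u_k+v_k+\tilde v_k),$$

$$Z_n=N^{-1/3}\Big[E(B_n\mid\mathcal F_n)-\sum_{k\le n}(v_k+\tilde v_k-u_k)\Big].$$

Then $W_n+Z_n=N^{-1/3}E(D_n+B_n\mid\mathcal F_n)$. The sequence $Z_n$ is an $\mathcal F_n$-martingale, and $E|Z_n|\le C$ for $n\le N$ by (2.2).

Fix $A\ge1$, let $\varphi$ be truncation at $\pm A$, and put $\psi=\varphi^2$. The sequence

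$$h_n=1/A+N^{-1/3}E(H_n\mid\mathcal F_n)$$

is a nonnegative submartingale with bounded mean for $n\le N$. Lemma 2, with $s=-\varphi(W_n+Z_n)/h_n$ and $T=A^2$, gives uniformly in $n\le N$

$$N^{-1/3}(d_n-q_n)\ge E\,\frac{\psi(W_n+Z_n)}{h_n}-o(1). \tag{5.5}$$

*Division into blocks.* Fix $a<t<t+\tau\le1$. Let $r=\lfloor N^{5/6}\rfloor$ and $n_j=\lceil tN\rceil+jr$, and let $J$ be the largest integer with $n_J\le(t+\tau)N$. Then $J\to\infty$ and $Jr\sim\tau N$. For $0\le j<J$, block $j$ consists of the $n$ with $n_j\le n<n_{j+1}$.

Let $X$ stand for $Z$ or $h$. For each $0\le k<r$, apply (5.2) with $y=J^{1/4}$ to $X$ sampled at $n_0,\ n_0+k,\ n_1,\ n_1+k,\dots$. Outside an event of probability $CJ^{-1/4}$, the average over $j$ of $|X_{n_j+k}-X_{n_j}|$ is at most $J^{-1/4}$.

The function $\psi(y)/h$ is bounded and Lipschitz on $h\ge1/A$. In the average of (5.5) over all blocks we may therefore replace $Z_n$ and $h_n$ by their values at the start of the block, with error $o(1)$. With sums over block $j$, define

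$$P_j=E\Big[\frac1r\sum\psi(W_n+Z_{n_j})\Bigm|\mathcal F_{n_j}\Big],\qquad U_j=E\Big[\frac{N^{2/3}}r\sum v_{n+1}^2\Bigm|\mathcal F_{n_j}\Big].$$

Let $\bar E$ denote expectation followed by averaging over $j$. From (5.3) and (5.5),

$$\max_{[t,t+\tau]}\delta\ge\kappa S(t)+\kappa_0\tilde S(t)+\bar E(P_j/h_{n_j})-o(1). \tag{5.6}$$

Moreover

$$\bar EU_j\le\frac{S(t+\tau)-S(t)}\tau+o(1),\qquad \bar Eh_{n_j}\le\frac1A+(S+\tilde S)(t+\tau)+o(1). \tag{5.7}$$

*The cost of confining the walk.* Let $f(y)=A^2[1-\cos(y/A)]$. Then $f'^2\le\psi$ and $f''\ge1-2\psi/A^2$, while $f''$ and $f'''$ are bounded by 1 in absolute value. For fixed $j$ write $y_n=W_n+Z_{n_j}$. The increments of $N^{1/3}W$ are bounded, with conditional second moments $1+4bu_k-u_k^2+(v_k+\tilde v_k)^2$. By Taylor's formula, for $n$ in block $j$,

$$N^{2/3}E[f(y_{n+1})-f(y_n)\mid\mathcal F_n]=N^{1/3}f'(y_n)v_{n+1}+\tfrac12f''(y_n)+\Delta_{n+1},$$

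where

$$|\Delta_k|\le C\big(AN^{1/3}|\tilde v_k|+|u_k|+|v_k|+N^{-1/3}\big).$$

By (5.4), the average of $E|\Delta_k|$ over all blocks tends to zero.

Average the identity over block $j$ and condition on $\mathcal F_{n_j}$. The left side telescopes, and is at most $2A^2N^{2/3}/r=o(1)$. The Schwarz inequality and $P_j\le A^2$ now give

$$\tfrac12-\zeta_j\le\sqrt{P_jU_j}+P_j/A^2\le\sqrt{P_j}\,\big(\sqrt{U_j}+1/A\big),$$

where $\zeta_j\ge0$ and $\bar E\zeta_j\to0$. Take positive parts, raise to the power $2/3$, and apply Hölder's inequality with three equal exponents, followed by Minkowski's inequality. We obtain

$$\tfrac14-o(1)\le\bar E(P_j/h_{n_j})\cdot\bar Eh_{n_j}\cdot\big[(\bar EU_j)^{1/2}+1/A\big]^2.$$

Insert this and (5.7) in (5.6). Let $N\to\infty$, then $\tau\to0$, then $A\to\infty$. This proves (5.1) at every $t\in(a,1)$ at which $S$ is differentiable and $\tilde S$ is continuous. ∎

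## 6. The best procedures

We first take an experiment with no limit on its length.

**Theorem 4.** *Let $\kappa_*=\min(\kappa,2\kappa_0)$. Every procedure satisfies*

$$\limsup d_n/n^{1/3}\ge(9\kappa_*/4)^{2/3}.$$

*The self-tuned process with constant $\chi=[4/(9\kappa)]^{1/3}$ has $d_n/n^{1/3}\to(9\kappa/4)^{2/3}$. It therefore attains the bound whenever $\kappa_0\ge\kappa/2$.*

*Proof.* For constant $\chi$ and $g=1$, (4.3) gives $d_n/n^{1/3}\to\frac32\kappa\chi+1/(3\chi^2)$. This proves the second assertion.

Let $K=(9\kappa_*/4)^{2/3}$, and suppose that the first assertion fails. Then $K't^{1/3}$ is attainable on $[0,1]$ for some $0<K'<K$. With $H=S+\tilde S$, theorem 3 gives almost everywhere

$$K't^{1/3}\ge\frac{\kappa_*}2(S+H)+\frac1{4HS'}.$$

In particular $t^{-1/3}S$ is bounded on $(0,1)$. By the inequality of the arithmetic and geometric means,

$$\frac{\kappa_*}2H+\frac{3\kappa_*}2\,tS'+\frac1{4HS'}\ge Kt^{1/3}.$$

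Subtracting, we find $(t^{-1/3}S)'\ge2(K-K')/(3\kappa_*t)$ almost everywhere. The singular part of $t^{-1/3}S$ is nondecreasing, so integration near zero contradicts its boundedness. ∎

When $\kappa_0=\kappa$, far doses offer no advantage, and the description is complete.

**Theorem 5.** *Suppose $\kappa_0=\kappa$. For $0\le a<1$ and continuous $\delta$ on $[a,1]$, the following are equivalent.*

*(a) $\delta$ is attainable.*

*(b) Some nondecreasing $S\ge0$ satisfies (1.3) almost everywhere on $[a,1]$.*

*(c) For each $\eta>0$ there is a $\chi$ such that, for all large $N$, the self-tuned process has $d_n\le N^{1/3}[\delta(n/N)+\eta]$ throughout $aN\le n\le N$.*

*Proof.* Theorem 3, with $S+\tilde S$ as the new $S$, shows that (a) implies (b). A diagonal choice shows that (c) implies (a). It remains to derive (c) from (b).

Write $\Phi(S,S')=\kappa S+1/(4SS')$. Suppose that $\hat S(0)=0$ and that $\chi(t)=2t^{2/3}\hat S'(t)$ is positive and smooth on $[0,1]$. Then $\mu_n=2N^{-2/3}\hat S'(n/N)$ and $S_n=N^{1/3}\hat S(n/N)+O(1)$. By theorem 2, and $d_n\le n$ for small $n$,

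$$d_n\le N^{1/3}[\Phi(\hat S,\hat S')(n/N)+o(1)]$$

uniformly for $n\le N$. So we need only replace the $S$ of (b) by such an $\hat S$, at arbitrarily small cost.

Let $k$ be a smooth probability density with compact support in $(a,1)$. For small $h>0$ put

$$Q(t)=\int S[(1-h)t+hy]\,k(y)\,dy.$$

Then $Q$ is smooth and positive on $[a,1]$, and $Q'(t)\ge(1-h)\int S'[(1-h)t+hy]\,k(y)\,dy>0$. The function $\Phi$ is convex on the positive quadrant and decreases in its second argument. Hence

$$\Phi(Q,Q')(t)\le(1-h)^{-1}\int\delta[(1-h)t+hy]\,k(y)\,dy,$$

and the right side tends uniformly to $\delta(t)$ as $h\to0$.

If $a>0$, let $\hat S$ be any smooth extension of $Q$ to $(0,1]$ which has positive derivative and is a multiple of $t^{1/3}$ near zero.

If $a=0$, let $\hat S=[Q^{-3}+(B^3t)^{-1}]^{-1/3}$ with $B$ large. This has the required form, and $\hat S\le Q$. With $x=(\hat S/Q)^3\in[0,1]$, differentiation gives

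$$\hat S\hat S'=x^{5/3}QQ'+\tfrac13(1-x)^{5/3}B^2t^{-1/3}.$$

As $B\to\infty$ the right side is at least $(1-o(1))QQ'$, uniformly in $t$. Thus $\Phi(\hat S,\hat S')\le\Phi(Q,Q')+o(1)$. ∎

**Corollary.** *If $\kappa_0=\kappa$ and $0\le a<1$, then as $N\to\infty$*

$$\inf\ \max_{aN\le n\le N}d_n\sim\left[\tfrac32\kappa^2(1-a)N\right]^{1/3}, \tag{6.1}$$

*the infimum being over all procedures.*

*Proof.* If (1.3) holds with constant $\delta=K$, then $0<S<K/\kappa$ and $4S(K-\kappa S)S'\ge1$ almost everywhere. Hence

$$1-a\le\int_0^{K/\kappa}4y(K-\kappa y)\,dy=\frac{2K^3}{3\kappa^2}.$$

When equality holds, the root $S\in[0,K/\kappa]$ of $2KS^2-\frac43\kappa S^3=t-a$ satisfies (1.3). ∎

The loss in (6.1) is determined by the length $(1-a)N$ of the range. Letting $a\to1$ shows that for one prescribed sample size it can be made $o(N^{1/3})$.

These constants are also minimax constants. The lower bounds hold for the maximum risk over any open set of parameters, since the weight may be placed there. For the upper bounds, draw $x_1$ from a density which is the square of a smooth function of compact support. The procedure (4.1), (4.2) commutes with translations, so its risk at each $(\theta,\beta)$ is then an average over $\theta$ with $\beta$ fixed. The proof of (2.4) integrates by parts in $\theta$ only. Hence (4.3) holds at each parameter point, uniformly for real $\theta$ and $\beta_0\le\beta\le\beta_1$.

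## 7. Three response curves

For the *logistic* curve, $\alpha=1/2$, $m(z)=\tanh z$ and $w\equiv1$. Since $1/i=\cosh^2z\ge1+z^2$, we have $\kappa_0=\kappa=1$.

For the *normal* curve, $\alpha=1/2$ and $m(z)=\operatorname{erf}(\sqrt\pi z/2)$. The classical integral for the square of the error function gives

$$\frac1{i(z)}=\frac4\pi\int_0^1\frac{\exp[\pi z^2(1-y^2)/4]}{1+y^2}\,dy.$$

From $e^x\ge1+x$ we get $\kappa_0=\kappa=\pi/2-1$. Condition (III) holds because $w'$ grows at most polynomially.

For the *dilution* curve, the response probability is $1-\exp(-e^y)$, where $y$ is linear in the logarithm of the volume. An unknown $\beta$ allows the volume to enter with an unknown exponent. The reciprocal of the information about $y$ is

$$j(y)=e^{-2y}[\exp(e^y)-1]=\sum_{k\ge1}\frac{e^{(k-2)y}}{k!}.$$

Its minimum $y_0$ corresponds to the level $\alpha=0.797$ found in [1], and $\theta$ is the logarithm of the volume giving that level. In our units $y=y_0+z\sqrt{j(y_0)}$, so

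$$\kappa=\tfrac12j''(y_0)=\frac{2\alpha-1}{4\alpha(1-\alpha)}=0.917.$$

Also $j''\ge e^{-y}+e^{2y}/6\ge3\cdot24^{-1/3}>1$, so $\kappa_0>1/2>\kappa/2$. Condition (III) follows from $w'=O(e^y)$ and $V\le C\min[e^y,\exp(-e^y)]$. Theorem 4 is therefore sharp for this curve. We do not claim theorem 5 for it.

TABLE I

| Curve | $\alpha$ | $\kappa$ | Best constant $\chi$ | Least $\limsup d_n/n^{1/3}$ | Limit of least $\max_{n\le N}d_n/N^{1/3}$ |
|---|---|---|---|---|---|
| Logistic | 0.5 | 1 | 0.763 | 1.717 | 1.145 |
| Normal | 0.5 | 0.571 | 0.920 | 1.182 | 0.788 |
| Dilution | 0.797 | 0.917 | 0.786 | 1.620 | not determined |

Suppose finally that $\alpha=1/2$, and that the fixed process is run with the best constant $\chi$ and a guess $c$ for $1/\beta$. By (4.3), the optimal deficiency is multiplied by the average of $(2g+g^{-2})/3$, where $g=c\beta$. This factor is $1.42$ at $g=2$ and $1.67$ at $g=1/2$. It takes the place of the factor $g^2/(2g-1)$ of [1], which multiplies the whole variance and becomes infinite at $g=1/2$. The advice of [1] against Chung's coefficients is sound when the last dose is the estimate. With the estimate (4.2), those coefficients give a loss of the least possible order for every positive guess.
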